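# Non-parametric inference for the RFA-madogram under arbitrary margins and dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** Regions with similar heavy precipitation can be delineated with the RFA-madogram of Le Gall et al. (2021), a dissimilarity that involves an unknown rescaling constant. Its asymptotic theory has been stated for independent observations, continuous margins and a smooth copula, with a limit that needs correction. We derive the correct limit for every law of a positive pair, allowing ties and serial dependence. We give a necessary and sufficient condition for the convergence to be uniform in the rescaling constant. This condition fails for some max-stable models, yet the maximal estimation error always has a limit law.

We then treat the quantity that is actually clustered, the minimum over the rescaling constant. It has a limit law for every copula under a mild condition on the marginal densities, and it may have none when the margins are merely continuous. Finally, we obtain a distribution-free bound for the whole dissimilarity matrix, and confidence bands.

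*Keywords*: empirical process; extreme precipitation; F-madogram; max-stable distribution; regional frequency analysis

## 1. Introduction

Records of annual precipitation maxima are short compared with the return periods of interest, so hydrologists pool sites that behave alike. In regional frequency analysis (RFA; Dalrymple, 1960; Hosking and Wallis, 2005), two positive random variables $Y_1$ and $Y_2$, with cumulative distribution functions (cdf) $F_1$ and $F_2$, are called homogeneous if, for some $\lambda>0$,
$$F_2(\lambda y)=F_1(y),\qquad y>0.\tag{1}$$
A second way of grouping sites relies on their dependence. For example, Bernard et al. (2013) clustered rainfall maxima with the F-madogram $\frac12\mathbb E|F_1(Y_1)-F_2(Y_2)|$ of Cooley et al. (2006). Le Gall et al. (2021) merged the two criteria into the RFA-madogram
$$D(c)=\tfrac12\,\mathbb E\left|F_2(cY_1)-F_1(Y_2/c)\right|,\qquad c>0,\tag{2}$$
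and partitioned the output of 16 climate models according to $D^*=\inf_{c>0}D(c)$.

Their Proposition 3.1 is, to our knowledge, the only limit theorem available for Eq.(2). It states uniform consistency and a functional central limit theorem for the empirical version of $D$. It assumes independent observations, continuous margins and the smoothness condition of Segers (2012), called Condition (S): each partial derivative $\partial C/\partial u_j$ of the copula exists and is continuous where $0<u_j<1$.

Three issues remain. First, the stated limit contains a spurious factor, and it omits a term caused by the estimation of the margins. Second, the assumptions exclude rounded measurements, serial dependence, and max-stable models in which one storm produces proportional maxima at both sites. Third, the estimator of $D^*$ is not studied.

Neighbouring results do not settle these issues. Limit theorems for the F-madogram (e.g. Marcon et al., 2017; Boulin et al., 2023) rest on the empirical copula. The estimator of Eq.(2) is not a function of the empirical copula, because it ranks the rescaled values of one site among those of the other. It involves an empirical P-P curve, and Beare and Kaji (2026) showed that the P-P process converges in $L^1$ only when the true curve is absolutely continuous. We shall need no such restriction. Bücher et al. (2014) showed that non-smooth copulas can destroy uniform weak convergence of the empirical copula process while its extrema still converge. We meet the same phenomenon for the RFA-madogram and determine exactly when it occurs. Finally, the usual route to the limit of a minimum (Shapiro, 1991; Cárcamo et al., 2020) starts from uniform weak convergence, which may fail here precisely at the minimiser.

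The paper is organised as follows. Section 2 describes the constants $c$ at which the two terms in Eq.(2) cross, with special attention to generalised extreme value (GEV) pairs. Section 3 contains the main results: Proposition 3.1 gives the limit and the exact condition for uniform convergence, and Proposition 3.2 treats $D^*$. Section 4 draws consequences for gridded data, and Section 5 concludes. Proofs are in the Appendix.

## 2. Crossing of the rescaled margins

### 2.1. Crossing scales

Whatever the margins, we can write $Y_j=F_j^{\leftarrow}(U_j)$, where $F_j^{\leftarrow}$ is the quantile function and $\mathbf U=(U_1,U_2)$ follows a copula $C$. The functions
$$a_c(u)=F_2\{cF_1^{\leftarrow}(u)\},\qquad b_c(u)=F_1\{F_2^{\leftarrow}(u)/c\}$$
are non-decreasing in $u\in(0,1)$, and
$$D(c)=\tfrac12\mathbb E|h_c|,\qquad\text{with } h_c=a_c(U_1)-b_c(U_2).\tag{3}$$
As $c$ runs from $0$ to $\infty$, the variable $h_c$ is non-decreasing and goes from $-1$ to $1$.

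If the margins are continuous, so is $c\mapsto h_c$. Its zeros then form a random compact interval $[S,T]\subset(0,\infty)$, on which $a_c(U_1)=b_c(U_2)$ takes a constant value $L$. We call $S$ and $T$ the crossing scales and $L$ the crossing level. For example, under Eq.(1) with strictly increasing margins, $S=T=(\lambda Y_2/Y_1)^{1/2}$. Atoms of the crossing scales will turn out to be the only obstacle to uniform convergence.

**Lemma 2.1.** *Suppose that the margins are continuous and that the conditional law of $U_2$ given $U_1$ is almost surely atomless. Then $S$ and $T$ have no atoms. This applies to every copula that has a density or satisfies Condition (S).*

### 2.2. Crossing scales for bivariate GEVs

Consider the max-stable model used by Le Gall et al. (2021),
$$F_j(y)=\exp\{-(y/\sigma_j)^{-1/\xi_j}\},\qquad C(\mathbf u)=\exp\left\{-V\left(\frac{-1}{\log u_1},\frac{-1}{\log u_2}\right)\right\},\tag{4}$$
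with $\sigma_j,\xi_j>0$ and dependence function $V$. Here $S=T$ and $0<L<1$.

**Lemma 2.2.** *In model (4), $T$ has an atom if and only if $\xi_1=\xi_2$ and $V$ is not everywhere differentiable on $(0,\infty)^2$.*

Atoms therefore occur only for homogeneous pairs, the ones that RFA is meant to find. A simple case is the Marshall–Olkin model
$$V(x,y)=\max(1/x,1/y)+(1-\theta)\min(1/x,1/y),\qquad 0<\theta<1,\tag{5}$$
with $\xi_1=\xi_2$. The atom is then at $\lambda=\sigma_2/\sigma_1$, which is also the unique minimiser of $D$ (Appendix E).

## 3. RFA-madogram inference

We write $\ell^\infty(\mathcal X)$ for the bounded functions on $\mathcal X$, with supremum norm $\|\cdot\|_\infty$. The arrow "$\leadsto$" stands for weak convergence in this space (van der Vaart and Wellner, 1996), and "$\Rightarrow$" for convergence in distribution. Probabilities are outer probabilities where necessary. We set $x^+=\max(x,0)$ and $\operatorname{sgn}(0)=0$.

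The observations are $Y_{j,i}=F_j^{\leftarrow}(U_{j,i})$, $i=1,\dots,n$, where $(\mathbf U_i)$ is a strictly stationary sequence with common cdf $C$. With $\widehat F_1,\widehat F_2$ the empirical margins, the estimators for known and unknown margins are
$$D_n(c)=\frac1{2n}\sum_{i=1}^n\left|F_2(cY_{1,i})-F_1(Y_{2,i}/c)\right|,\qquad \widehat D_n(c)=\frac1{2n}\sum_{i=1}^n\left|\widehat F_2(cY_{1,i})-\widehat F_1(Y_{2,i}/c)\right|.$$
These are the estimators of Le Gall et al. (2021), with the factor $1/2$ of Eq.(2) restored. Let $C_n$ be the empirical cdf of $\mathbf U_1,\dots,\mathbf U_n$, and put
$$\mathbb B_n=\sqrt n(C_n-C),\qquad Z_n=\sqrt n(\widehat D_n-D).$$

**Condition (E).** $\mathbb B_n\leadsto\mathbb B$ in $\ell^\infty([0,1]^2)$, where $\mathbb B$ is a centred Gaussian process with continuous paths.

This condition does not restrict the law of $(Y_1,Y_2)$. It holds for independent observations, with $\mathbb B$ a $C$-Brownian bridge. It also holds whenever the strong mixing coefficients of $(\mathbf U_i)$ satisfy $\alpha_k=O(k^{-a})$ for some $a>1$ (Rio, 2000; Bücher, 2015, Theorem 1). For data with ties, the $\mathbf U_i$ can be constructed by the distributional transform with independent randomisers (Rüschendorf, 2009), which does not increase these coefficients.

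### 3.1. Convergence over all rescaling constants

From now on, $\mathbb E$ integrates over a generic $\mathbf U\sim C$ with the path of $\mathbb B$ held fixed, and $\mathbb E_{\mathbb B}$ integrates over that path. Let $p_c$ and $q_c$ be the cdfs of $a_c(U_1)$ and $b_c(U_2)$. The sampling error for known margins is described by
$$\phi(c)=\int_0^1\left[\tfrac12\mathbb B\{p_c(x),1\}+\tfrac12\mathbb B\{1,q_c(x)\}-\mathbb B\{p_c(x),q_c(x)\}\right]dx.\tag{6}$$
Estimating the margins perturbs $h_c$ by about $e_c/\sqrt n$, where
$$e_c=\mathbb B\{1,a_c(U_1)\}-\mathbb B\{b_c(U_2),1\}.$$
This leads to the process
$$\Lambda(c)=\phi(c)+\Gamma_c(e_c),\qquad\text{with }\Gamma_c(X)=\tfrac12\mathbb E\{\operatorname{sgn}(h_c)X+\mathbb I(h_c=0)|X|\}.\tag{7}$$
Up to the factor $1/2$, $\Gamma_c$ is the classical directional derivative of the $L^1$ norm (see e.g. Bastian et al., 2023).

Where $h_c=0$, we have $e_c=\gamma\{a_c(U_1)\}$ with $\gamma(u)=\mathbb B(1,u)-\mathbb B(u,1)$. Let $\nu(u)$ be the standard deviation of $\gamma(u)$. For independent observations, $\nu^2(u)=2\{u-C(u,u)\}$.

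**Condition (N).**
$$\lim_{\delta\downarrow0}\ \sup_{c>0}\ \mathbb E\left[\nu\{a_c(U_1)\}\,\mathbb I(0<|h_c|\le\delta)\right]=0.$$

For continuous margins, we say that $c>0$ is *critical* if $\mathbb P\left(c\in\{S,T\},\ \nu(L)>0\right)>0$.

**Proposition 3.1.** *Let the margins and the copula be arbitrary, and assume Condition (E).*

*a) We have $\|D_n-D\|_\infty\le2\|C_n-C\|_\infty$ and $\|\widehat D_n-D\|_\infty\le3\|C_n-C\|_\infty$, so both errors tend to zero almost surely for ergodic sequences. Moreover, $\sqrt n(D_n-D)\leadsto\phi$ in $\ell^\infty((0,\infty))$.*

*b) The finite-dimensional distributions of $Z_n$ converge to those of $\Lambda$, and*
$$\mathbb E_{\mathbb B}\Lambda(c)=(2\pi)^{-1/2}\,\mathbb E\left[\nu\{a_c(U_1)\}\,\mathbb I(h_c=0)\right].\tag{8}$$
*The process $\Lambda$ is centred Gaussian if and only if Eq.(8) vanishes for all $c$. The maximal error $\|Z_n\|_\infty$ always converges in distribution, and for continuous margins its limit is $\|\Lambda\|_\infty$.*

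*c) The process $Z_n$ converges weakly in $\ell^\infty((0,\infty))$ if and only if Condition (N) holds. The limit is then $\Lambda$.*

*d) For continuous margins, Condition (N) holds if and only if no $c$ is critical.*

By Lemma 2.1, the assumptions of Le Gall et al. (2021) imply Condition (N). So does any law with finite support, since $h_c$ then ranges over a fixed finite set. For independent observations from model (4), Lemma 2.2 and the identity $C(u,u)=u^{V(1,1)}$ give a complete answer: uniform weak convergence fails exactly when $\xi_1=\xi_2$, $V$ is not everywhere differentiable, and $V(1,1)>1$.

Even under Condition (S), our limits differ from those printed in Le Gall et al. (2021). Theirs carry a factor $\{1+D(c)\}^2$. A factor of this form arises in Marcon et al. (2017) from converting a madogram into a Pickands function, and no such conversion takes place here. In addition, their proof centres the estimator at a value computed with an estimate of $a_c$, which drops a term of order $n^{-1/2}$. Appendix E confirms both discrepancies for two independent Fréchet variables.

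Nor does Condition (S) ensure a centred limit. Take independent observations with $Y_1$ and $Y_2$ independent and uniform on $[1,2]\cup[3,4]$. On the event $\{Y_1>3,\ 3/2<Y_2<2\}$ we have $h_{3/4}=0$ and $L=1/2$, so Eq.(8) is positive at $c=3/4$.

### 3.2. The optimised dissimilarity

Clustering is based on $\widehat D_n^*=\inf_{c>0}\widehat D_n(c)$. Let $\mathcal M=\{c>0:D(c)=D^*\}$. When a minimiser is critical, as in model (5), changes of $c$ of order $n^{-1/2}$ affect the limit. They can be described under a condition on the margins alone, which holds in model (4).

**Condition (R).** For $j=1,2$, the variable $\log Y_j$ has a square-integrable density $g_j$ that is positive on an open interval and zero outside it.

Under this condition, we put $w_c=g_2\{\log(cY_1)\}+g_1\{\log(Y_2/c)\}$.

**Proposition 3.2.** *Assume Condition (E) and continuous margins. Then $\mathcal M$ is non-empty and compact, and the following statements hold.*

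*a) If no element of $\mathcal M$ is critical, then $\sqrt n(\widehat D_n^*-D^*)\Rightarrow\inf_{c\in\mathcal M}\Lambda(c)$.*

*b) Under Condition (R), for every copula,*
$$\sqrt n(\widehat D_n^*-D^*)\Rightarrow\inf_{c\in\mathcal M}\ \inf_{s\in\mathbb R}\ \{\phi(c)+\Gamma_c(e_c+sw_c)\}.\tag{9}$$

*c) There is a homogeneous pair with continuous margins for which, with independent observations, $\sqrt n(\widehat D_n^*-D^*)$ does not converge in distribution.*

The inner minimisation in Eq.(9) is analogous to the one in minimum distance testing (Pollard, 1980). For independent observations from model (5) with $\xi_1=\xi_2$, the limit is
$$G+\frac\theta2\,\min_{s\in\mathbb R}\int_0^1|\gamma(u)-s\,u\log u|\,u^{1-\theta}\,du,\tag{10}$$
where $G=\phi(\lambda)+\frac12\mathbb E\{\operatorname{sgn}(h_\lambda)e_\lambda\}$ is centred Gaussian. The formula of part a) would correspond to $s=0$, and it gives a different law (Appendix E).

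## 4. Consequences for gridded precipitation data

A climate model provides a pair of series for any two of its $m$ grid points. Let $D^*_{jk}$ and $\widehat D^*_{n,jk}$ be the optimised dissimilarity between points $j$ and $k$ and its estimator. Part a) below controls all pairs at once.

Part b) calibrates a band for one pair by the subsampling method of Politis and Romano (1994). Let $\widehat D_{l,i}$ be the estimator computed from observations $i,\dots,i+l-1$. Let $J_n$ be the empirical cdf of the values $\sqrt l\,\|\widehat D_{l,i}-\widehat D_n\|_\infty$, $1\le i\le n-l+1$, and let $J$ be the limiting cdf of $\|Z_n\|_\infty$.

**Proposition 4.1.** *Let the margins and the dependence between sites be arbitrary, and let $0<\beta<1$.*

*a) For independent observations, all $n\ge1$ and all $x>0$,*
$$\mathbb P(\|D_n-D\|_\infty>x)\le2\exp(1-2nx^2),\qquad \mathbb P(\|\widehat D_n-D\|_\infty>x)\le2\exp(1-nx^2/2).$$
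*Hence, with probability at least $1-\beta$,*
$$\max_{j,k}|\widehat D^*_{n,jk}-D^*_{jk}|\le\varepsilon_n=\left[2\{1+\log(m^2/\beta)\}/n\right]^{1/2}.$$

*b) Suppose that $\alpha_k=O(k^{-a})$ with $a>1$, that $l\to\infty$ and that $l/n\to0$. Then $J_n(x)\to J(x)$ in probability at every continuity point of $J$. If $J$ is continuous, the band $\widehat D_n\pm J_n^{\leftarrow}(1-\beta)/\sqrt n$ contains the whole curve $D$ with probability tending to $1-\beta$.*

Neither statement needs Condition (N). On the event in part a), the cost $m^{-1}\sum_j\min_{k\in K}D^*_{jk}$ of every set $K$ of medoids is estimated within $\varepsilon_n$. A set minimising the empirical cost among sets of a given size is therefore within $2\varepsilon_n$ of the optimal cost, and this gap vanishes when $\log m=o(n)$. The bound is too conservative to be numerically useful with about 150 years and a thousand grid points.

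## 5. Conclusion

Smoothness of the copula is not what governs the empirical RFA-madogram. The pointwise limit and the limit of the maximal error exist for every bivariate law, and uniform weak convergence is equivalent to Condition (N). The optimised dissimilarity has a limit law for every copula under Condition (R), and continuity of the margins cannot replace that condition.

The proof of Proposition 3.1 c) uses only that $a_c$ and $b_c$ are non-decreasing in $u$. The same criterion therefore applies to any family of increasing normalisations, such as $y\mapsto cy^\tau$ with $c,\tau>0$. We have not characterised all the laws for which $\widehat D_n^*$ has a limit law, nor studied the distribution of the empirical minimiser. Trends, which matter for forced climate runs, also lie outside our stationary setting.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Fix $c$ and regard $S$ and $T$ as functions of $(y_1,y_2)$. Only countably many levels $v$ are taken by $F_1$ on a non-degenerate interval. Let $A$ be the countable set of $y_1$ such that $cy_1$ is an endpoint of $\{F_2=v\}$ for one of these levels.

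Suppose that $T(y_1,y_2)=T(y_1,y_2')=c$ with $y_2<y_2'$. Then $F_1$ equals $v=F_2(cy_1)$ on $[y_2/c,y_2'/c]$. For $c'$ slightly above $c$, we have $F_1(y_2'/c')=v$ and $h_{c'}(y_1,y_2')>0$, so $F_2(c'y_1)>v$. Hence $y_1\in A$. The same argument applies to $S$, using $y_2$ and $c'$ slightly below $c$.

Thus, for $y_1\notin A$, each of the equations $S=c$ and $T=c$ has at most one solution $y_2$. We have $\mathbb P(Y_1\in A)=0$, and the conditional law of $Y_2$ is atomless because $F_2^{\leftarrow}$ is injective. Both events therefore have probability zero.

If $C$ has a density, so do its conditional laws. Under Condition (S), the conditional cdf $u_2\mapsto\partial C(\mathbf u)/\partial u_1$ is continuous. $\square$

*Proof of Lemma 2.2.* The function $\varphi(k)=V(1,1/k)$ is convex, and $C(\mathbf u)=u_1^{\varphi(k)}$ with $k=\log u_2/\log u_1$. The left derivative of $C$ in $u_1$ is
$$u_1^{\varphi(k)-1}\{\varphi(k)-k\varphi'(k-)\}.$$
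It is right-continuous in $u_2$ and is a version of the conditional cdf of $U_2$. The conditional atoms are therefore exactly the points at which $k$ is one of the at most countably many kinks of $\varphi$.

Solving $h_c=0$ in model (4) shows that $T=c$ if and only if
$$\log U_2/\log U_1=k_c\,(-\log U_1)^{(\xi_1/\xi_2)^2-1},\qquad k_c=(c\sigma_1/\sigma_2)^{-(\xi_1+\xi_2)/\xi_2^2}.$$
If $\xi_1\ne\xi_2$, the right-hand side has a continuous law, so it is almost surely not a kink and $\mathbb P(T=c)=0$. If $\xi_1=\xi_2$, then $\mathbb P(T=c)>0$ exactly when $k_c$ is a kink, and $k_c$ ranges over $(0,\infty)$. By homogeneity, $V$ is differentiable if and only if $\varphi$ has no kink. $\square$

## Appendix B. Proof of Proposition 3.1

Let $a,b:(0,1)\to[0,1]$ be non-decreasing. Let $p(x)$ and $q(x)$ be the lengths of the intervals $I_x=\{a\le x\}$ and $I'_x=\{b\le x\}$. For $f$ continuous on $[0,1]^2$, define $\phi(f;a,b)$ by Eq.(6) with $f,p,q$ in place of $\mathbb B,p_c,q_c$. Thus $\phi(c)=\phi(\mathbb B;a_c,b_c)$. The integral representation behind the next lemma is that of Marcon et al. (2017) and Le Gall et al. (2021, Lemma B.1).

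**Lemma B.1.** *Suppose that $f$ is continuous and that $|f(\mathbf u)-f(\mathbf v)|\le\varepsilon+M(|u_1-v_1|+|u_2-v_2|)$ for all $\mathbf u,\mathbf v$. Then, for non-decreasing $a,b,\tilde a,\tilde b:(0,1)\to[0,1]$,*
$$\left|\frac{\sqrt n}2\int|a(u_1)-b(u_2)|\,d(C_n-C)(\mathbf u)-\phi(f;a,b)\right|\le2\|\mathbb B_n-f\|_\infty,\tag{11}$$
$$|\phi(f;a,b)-\phi(f;\tilde a,\tilde b)|\le2\varepsilon+\frac{3M}2\int_0^1\left(|a-\tilde a|+|b-\tilde b|\right)du.\tag{12}$$

*Proof.* We have
$$\tfrac12|a(u_1)-b(u_2)|=\int_0^1\left\{\tfrac12\mathbb I(u_1\in I_x)+\tfrac12\mathbb I(u_2\in I'_x)-\mathbb I(\mathbf u\in I_x\times I'_x)\right\}dx.$$
Consider a product of two initial intervals of $(0,1)$, of lengths $p$ and $q$. Its mass under $\sqrt n\,d(C_n-C)$ is $\mathbb B_n(p,q)$ or a limit of $\mathbb B_n$ from below at that point. As $f$ is continuous, this mass is within $\|\mathbb B_n-f\|_\infty$ of $f(p,q)$. Fubini's theorem gives Eq.(11). It also gives
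$$\int_0^1|p-\tilde p|\,dx\le\int_0^1\!\!\int_0^1\left|\mathbb I\{a(u)\le x\}-\mathbb I\{\tilde a(u)\le x\}\right|dx\,du=\int_0^1|a-\tilde a|\,du,$$
and likewise for $q$. Eq.(12) follows. $\square$

**A uniform approximation and part a).** Define
$$\Psi_n(c)=\phi(c)+\tfrac12\mathbb E\left(|\sqrt n\,h_c+e_c|-|\sqrt n\,h_c|\right),$$
and let $\Psi_n^f$ be the same expression with $f$ in place of $\mathbb B$. The map $f\mapsto\Psi_n^f$ is 3-Lipschitz for the supremum norms and vanishes at $f=0$.

We have $\widehat F_1=C_n(F_1,1)$ and $\widehat F_2=C_n(1,F_2)$. Put $\hat a_c=C_n(1,a_c)$ and $\hat b_c=C_n(b_c,1)$, that is,
$$\hat a_c=a_c+n^{-1/2}\mathbb B_n(1,a_c),\qquad \hat b_c=b_c+n^{-1/2}\mathbb B_n(b_c,1).$$
These functions are non-decreasing, and
$$Z_n(c)=\frac{\sqrt n}2\int|\hat a_c(u_1)-\hat b_c(u_2)|\,d(C_n-C)+\frac{\sqrt n}2\,\mathbb E\left\{|\hat a_c(U_1)-\hat b_c(U_2)|-|h_c|\right\}.$$
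Apply Lemma B.1 to the first term, and replace $\mathbb B_n$ by $f$ in the second. This yields
$$\|Z_n-\Psi_n^f\|_\infty\le3\|\mathbb B_n-f\|_\infty+2\varepsilon+3Mn^{-1/2}\|\mathbb B_n\|_\infty.\tag{13}$$
Taking $f=0$ in Eq.(11) and Eq.(13) gives the two inequalities of part a). Consistency follows from the Glivenko–Cantelli theorem for ergodic sequences.

By the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may assume that $\|\mathbb B_n-\mathbb B\|_\infty\to0$ outer almost surely, without changing any statement about laws. Eq.(11) with $f=\mathbb B$ completes part a). By uniform continuity, each path of $\mathbb B$ admits a finite $M$ for every $\varepsilon>0$. Hence Eq.(13) gives
$$\|Z_n-\Psi_n\|_\infty\to0\quad\text{in probability}.\tag{14}$$

**Monotonicity of the approximation.** For real $x$ and $y$, checking signs gives the following variant of an identity of Knight (1998):
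$$\tfrac12(|x+y|-|x|)=\tfrac12\{\operatorname{sgn}(x)y+\mathbb I(x=0)|y|\}+\{-\operatorname{sgn}(x)y-|x|\}^+.\tag{15}$$
Consequently
$$\Psi_n(c)-\Lambda(c)=\mathbb E\left[\{-\operatorname{sgn}(h_c)e_c-\sqrt n\,|h_c|\}^+\right],\tag{16}$$
and $\Psi_n(c)$ decreases to $\Lambda(c)$ for every $c$ and every path. Both are bounded in absolute value by $|\phi(c)|+\frac12\mathbb E|e_c|\le3\|\mathbb B\|_\infty$, which has all moments by Fernique's theorem.

We record two further facts. If $\omega$ is the modulus of continuity of $\mathbb B(\cdot,1)$, then
$$|e_c-\gamma\{a_c(U_1)\}|\le\omega(|h_c|).\tag{17}$$
Also, $\nu$ is continuous, and almost every path of $\gamma$ vanishes on the closed set $\{\nu=0\}$, since it does so on a countable dense subset. We consider only such paths.

**Part b).** Finite-dimensional convergence follows from Eq.(14) and Eq.(16). The variable $\Lambda(c)$ is the sum of a bounded linear functional of $\mathbb B$ and the non-negative term $\frac12\mathbb E[\mathbb I(h_c=0)|\gamma\{a_c(U_1)\}|]$. Since $\mathbb E_{\mathbb B}|\gamma(u)|=(2/\pi)^{1/2}\nu(u)$, we obtain Eq.(8). If Eq.(8) vanishes, the non-negative term is almost surely zero. This proves the criterion for a centred Gaussian limit.

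The bounded sequences $\inf_c\Psi_n(c)$ and $\sup_c\Psi_n(c)$ are non-increasing. So $\|\Psi_n\|_\infty$ converges for every path, and $\|Z_n\|_\infty$ converges in distribution. The infima tend to $\inf_c\Lambda(c)$. Let $z\ge\sup_c\Lambda(c)$ be the limit of the suprema.

For continuous margins, $a_c(u)$ and $b_c(u)$ extend continuously to $c\in[0,\infty]$, with $(a_0,b_0)=(0,1)$ and $(a_\infty,b_\infty)=(1,0)$. By Eq.(12) and dominated convergence, $\phi$, $\mathbb E|e_c|$ and $\Psi_n$ are continuous on $[0,\infty]$. They vanish at both ends, because $\mathbb B(1,1)=\mathbb B(0,1)=\mathbb B(1,0)=0$. Hence $\Lambda(c)\to0$ at both ends, and $\sup_c\Lambda(c)\ge0$.

If $z>0$, the sets $\{\Psi_n\ge z\}$ are nested, non-empty compact subsets of $(0,\infty)$, and $\Lambda(c)\ge z$ at a common point $c$. In all cases, therefore, $z=\sup_c\Lambda(c)$, and $\|\Psi_n\|_\infty\to\|\Lambda\|_\infty$.

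**Part c).** Let $N(c,\delta)$ be the expectation in Condition (N).

Suppose that the condition holds, and fix a path and $\varepsilon>0$. The function $\nu$ is bounded away from zero on the compact set $\{|\gamma|\ge\varepsilon\}$, so $|\gamma|\le\varepsilon+K\nu$ for some finite $K$. The integrand in Eq.(16) is at most $|e_c|$, and it vanishes unless $0<|h_c|\le\delta_n=2\|\mathbb B\|_\infty/\sqrt n$. By Eq.(17),
$$\|\Psi_n-\Lambda\|_\infty\le\omega(\delta_n)+\varepsilon+K\sup_cN(c,\delta_n).$$
Hence $\|\Psi_n-\Lambda\|_\infty\to0$ almost surely, and Eq.(14) gives $Z_n\leadsto\Lambda$.

Conversely, suppose that $Z_n\leadsto Z$ for some Borel random element $Z$. Then $\Psi_n\leadsto Z$. The maps $f\mapsto\Psi_n^f$ are Lipschitz on a separable space, so all the $\Psi_n$ take values in one closed separable subspace of $\ell^\infty((0,\infty))$. By the portmanteau theorem, so does $Z$. Skorokhod's representation gives copies of $\Psi_n$ that converge almost surely in norm. Their norms are uniformly integrable, because $\|\Psi_n\|_\infty\le3\|\mathbb B\|_\infty$, so they also converge in mean. It follows that $\mathbb E_{\mathbb B}\Psi_n(c)$ converges uniformly in $c$. Its pointwise limit is $\mathbb E_{\mathbb B}\Lambda(c)$, whence
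$$\sup_c\mathbb E_{\mathbb B}\{\Psi_n(c)-\Lambda(c)\}\to0.$$
On the event $\{0<|h_c|\le1/n\}$, Eq.(17) shows that the integrand in Eq.(16) is at least
$$\left[-\operatorname{sgn}(h_c)\gamma\{a_c(U_1)\}\right]^+-\omega(1/n)-n^{-1/2}.$$
Elsewhere it is non-negative. Fubini's theorem gives
$$(2\pi)^{-1/2}N(c,1/n)\le\mathbb E_{\mathbb B}\{\Psi_n(c)-\Lambda(c)\}+\mathbb E_{\mathbb B}\,\omega(1/n)+n^{-1/2}.$$
The right-hand side tends to zero uniformly in $c$. Since $N(c,\delta)$ is monotone in $\delta$, Condition (N) follows.

**Part d).** Let $c_k$ decrease strictly to $c$. On $\{T=c\}$ we have $h_{c_k}>0$, $h_{c_k}\to0$ and $a_{c_k}(U_1)\to L$. By Fatou's lemma, for every $\delta>0$,
$$\sup_{c'}N(c',\delta)\ge\mathbb E\{\nu(L)\mathbb I(T=c)\}.$$
Approaching $c$ from the left gives the same bound with $S$. A critical $c$ therefore violates Condition (N).

Conversely, if Condition (N) fails, there are $\delta_k\to0$ and $c_k\to c\in[0,\infty]$ with $N(c_k,\delta_k)$ bounded away from zero. Suppose that, for a given $\mathbf U$, we have $0<|h_{c_k}|\le\delta_k$ infinitely often. Then $0<c<\infty$, $h_c=0$ and $a_{c_k}(U_1)\to L$. Moreover, $c$ is a limit of points outside $[S,T]$, so $c\in\{S,T\}$. The reverse Fatou lemma yields
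$$0<\limsup_kN(c_k,\delta_k)\le\mathbb E\left[\nu(L)\,\mathbb I(c\in\{S,T\})\right],$$
and $c$ is critical. $\square$

## Appendix C. Proof of Proposition 3.2

The function $D$ is continuous on $[0,\infty]$, is at most $1/2$, and equals $1/2$ at both ends. If it were constant, then almost surely $|h_c|=1$ for all rational $c$. This is impossible for a continuous function going from $-1$ to $1$. So $D^*<1/2$, and $\mathcal M$ is a non-empty compact subset of $(0,\infty)$.

By Eq.(14), $\sqrt n(\widehat D_n^*-D^*)-Q_n^*\to0$ in probability, where
$$Q_n^*=\inf_cQ_n(c),\qquad Q_n(c)=\sqrt n\{D(c)-D^*\}+\Psi_n(c).$$
Note that $|Q_n^*|\le3\|\mathbb B\|_\infty$ and $Q_n\ge\Lambda$. Fix a path, and choose $c_n$ with $Q_n(c_n)\le Q_n^*+1/n$. Then
$$0\le\sqrt n\{D(c_n)-D^*\}\le6\|\mathbb B\|_\infty+1,\tag{18}$$
so all limit points of $(c_n)$ lie in $\mathcal M$. To bound $\liminf Q_n^*$ from below, we may pass to subsequences and assume that $c_n\to c\in\mathcal M$.

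**Part a).** For $c'\in\mathcal M$, we have $Q_n^*\le\Psi_n(c')\to\Lambda(c')$, which gives the upper bound. For the lower bound, $\operatorname{sgn}(h_{c_n})=\operatorname{sgn}(h_c)$ eventually, unless $c\in\{S,T\}$. In that case $e_{c_n}\to\gamma(L)=0$ almost surely, because $c$ is not critical. Dominated convergence gives $Q_n(c_n)\ge\Lambda(c_n)\to\Lambda(c)$.

**Part b).** By Eq.(15) and dominated convergence, if $r_n\to\infty$ and $X_n\to X$ in $L^1$, then
$$\tfrac12\mathbb E\left(|r_nh_c+X_n|-|r_nh_c|\right)\to\Gamma_c(X).\tag{19}$$
By the Cauchy–Schwarz inequality, $w_c$ is integrable and
$$\mathbb E|w_{c\exp(\tau)}-w_c|\le\|g_1\|_2\,\|g_2(\cdot+\tau)-g_2\|_2+\|g_2\|_2\,\|g_1(\cdot-\tau)-g_1\|_2,$$
which tends to zero with $\tau$. Since $h_{c\exp(\tau)}-h_c=\int_0^\tau w_{c\exp(t)}\,dt$, we get
$$\{h_{c\exp(\tau)}-h_c\}/\tau\to w_c\quad\text{in }L^1\text{ as }\tau\to0.\tag{20}$$
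Hence, for any $c\in\mathcal M$ and $s_n\to s\in\mathbb R$, Eq.(19) with $r_n=\sqrt n$ gives
$$Q_n\{c\exp(s_n/\sqrt n)\}\to\phi(c)+\Gamma_c(e_c+sw_c).$$
This shows that $\limsup Q_n^*$ is at most the limit in Eq.(9). It also proves the lower bound along any subsequence on which $s_n=\sqrt n\log(c_n/c)$ has a finite limit.

Suppose now that $s_n\to+\infty$. By Eq.(19) and Eq.(20), $\{D(c_n)-D(c)\}/\log(c_n/c)\to\Gamma_c(w_c)$. By Eq.(18), the same ratio is $O(1/s_n)$. Hence $\Gamma_c(w_c)=0$. Put $\chi_c=1$ if $h_c\ge0$ and $\chi_c=-1$ otherwise, so that this reads $\mathbb E(\chi_cw_c)=0$. As $c_n\to c$ from the right, $\chi_{c_n}\to\chi_c$ pointwise. Therefore
$$Q_n(c_n)\ge\Lambda(c_n)\ge\phi(c_n)+\tfrac12\mathbb E(\chi_{c_n}e_{c_n})\to\phi(c)+\tfrac12\mathbb E(\chi_ce_c).$$
On the other hand,
$$\Gamma_c(e_c+sw_c)=\tfrac12\mathbb E(\chi_ce_c)+\mathbb E\left\{\mathbb I(h_c=0)(-e_c-sw_c)^+\right\}.$$
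On $\{h_c=0\}$, either $0<L<1$, and then $w_c>0$ by Condition (R), or $L\in\{0,1\}$, and then $e_c=0$. The last expectation thus tends to zero as $s\to+\infty$. This proves
$$\liminf Q_n(c_n)\ge\phi(c)+\inf_s\Gamma_c(e_c+sw_c).$$
The case $s_n\to-\infty$ is symmetric, with $\chi_c=-1$ on $\{h_c=0\}$.

**Part c).** Let $F$ be the cdf of $X=\sum_k\eta_k2^{-k}$, where $k$ runs over the positive integers that are not perfect squares and the $\eta_k$ are independent fair Bernoulli variables. This cdf is continuous. Let $X_1=\log Y_1$ and $X_2=\log Y_2$ both have cdf $F$. Let them be equal with probability $3/4$ and independent otherwise; this is the mixture copula of Bücher et al. (2014, Example 4.2). Then $\gamma$ is $2^{-1/2}$ times a Brownian bridge. For $t\ge0$, put
$$U=F(X),\qquad\Delta_t=F(X+t)-F(X-t),\qquad\mu(t)=\mathbb E\Delta_t.$$

*Step 1: reduction to the diagonal.* Let $c=\exp(\pm t)$. On the diagonal component, $h_c=\pm\Delta_t$. On the independent component, $|h_c-h_1|$ has mean $\mu(t)$. So
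$$2\{D(c)-D(1)\}\ge\tfrac34\mu(t)-\tfrac14\mu(t).$$
For $2^{-k-1}<t\le2^{-k}$, all dyadic intervals of length $2^{-k}$ with positive mass have the same mass $\rho$, and $\rho/2\le\Delta_t\le3\rho$ almost surely. Hence $0<\Delta_t\le6\mu(t)$ for $0<t\le1$. In particular, $\mathcal M=\{1\}$. By Eq.(18), we need only consider sequences $c_n=\exp(\pm t_n)$ with $\sqrt n\,\mu(t_n)$ bounded, and for these $t_n\to0$.

For such a sequence, $\sqrt n(h_{c_n}-h_1)$ is uniformly bounded. On the independent component $h_1\ne0$ almost surely, so the last term of Eq.(15), taken at $x=\sqrt n\,h_1$, contributes $o(1)$. On that component, $\operatorname{sgn}(h_1)$ has conditional mean $2F(X_1)-1$ given $X_1$, and $1-2F(X_2)$ given $X_2$. The mean of $\operatorname{sgn}(h_1)(h_{c_n}-h_1)$ is therefore
$$-2\iint_{0<x'-x\le t_n}\{F(x')-F(x)\}\,dF(x)\,dF(x')=-\mathbb E\left[\{F(X+t_n)-F(X)\}^2\right]=O(1/n).$$
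With $G=\phi(1)+\frac12\mathbb E\{\operatorname{sgn}(h_1)e_1\}$, we conclude that
$$Q_n(c_n)=G+\tfrac38\,\mathbb E\left|\gamma(U)\pm\sqrt n\,\Delta_{t_n}\right|+o(1).\tag{21}$$

*Step 2: cells.* For $j\ge2$, the digits with $k<j^2$ divide the law of $X$ into cells of mass $m_j=2^{j-j^2}$. The cells lie in intervals of length $l_j=2^{-j^2}$, separated by gaps of length at least $l_j$. The relative position $W_j\in[0,1]$ of $X$ in its interval is independent of the cell. Its first $2j$ binary digits are fair, so its cdf is within $4^{-j}$ of the uniform cdf. For $t=\tau l_j$ with $0\le\tau\le1$, the variable $\Delta_t$ is thus independent of the cell, and
$$\left|\Delta_t/m_j-\vartheta_\tau(W_j)\right|\le2\cdot4^{-j},\qquad\vartheta_\tau(x)=\min(x+\tau,1)-\max(x-\tau,0).\tag{22}$$

Within a cell, $U$ ranges over an interval of length $m_j$. Apply Jensen's inequality in Eq.(21), conditionally on the cell, and let first $n$ and then $j$ tend to infinity. By uniform continuity of $\gamma$,
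$$\liminf_nQ_n^*\ge Q^*,\qquad\text{where }Q^*=G+\tfrac38\min_s\int_0^1|\gamma(u)+s|\,du.\tag{23}$$

*Step 3: two subsequences.* First take $n=4^j/m_j^2$. For $s\in\mathbb R$ and $\tau=|s|2^{-j-1}$, Eq.(22) gives $\sqrt n\,\Delta_t\to|s|$ in $L^1$. By Eq.(21) and Eq.(23), $Q_n^*\to Q^*$ along this subsequence.

Next take $n=1/m_j^2$, and let
$$\kappa=\min_{0\le\tau\le1}\int_0^1|\vartheta_\tau(x)-\tfrac12|\,dx.$$
No $\vartheta_\tau$ is identically $1/2$, and $\vartheta_0=0$, so $0<\kappa\le1/2$. We claim that, for both signs and uniformly in $t$,
$$\mathbb E\left|\pm\sqrt n\,\Delta_t-\tfrac12\right|\ge\kappa-o(1).$$
This is clear for the minus sign. For the plus sign, it follows from Eq.(22) if $t\le l_j$, and from $\sqrt n\,\Delta_t\ge1$ if $t>l_j$. The event $\int_0^1|\gamma+\frac12|\,du<\kappa/3$ has positive probability for a scaled Brownian bridge. On this event, Eq.(21) gives $\liminf Q_n^*\ge Q^*+\kappa/8$ along the second subsequence.

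Recall that $|Q_n^*|\le3\|\mathbb B\|_\infty$. Along the first subsequence, $\mathbb E_{\mathbb B}Q_n^*\to\mathbb E_{\mathbb B}Q^*$. Along the second, Eq.(23) and Fatou's lemma give $\liminf\mathbb E_{\mathbb B}Q_n^*>\mathbb E_{\mathbb B}Q^*$. Convergence in distribution would force these means to converge, so it fails. $\square$

## Appendix D. Proof of Proposition 4.1

**Part a).** Massart (1990) proved that the supremum distance $K$ between any univariate cdf and its empirical version, based on $n$ independent observations, satisfies
$$\mathbb P(2nK^2>y)\le2\exp(-y),\qquad y\ge0.\tag{24}$$
This applies to $K_j=\|\widehat F_j-F_j\|_\infty$.

Write $P_n$ for the empirical mean and $P$ for the expectation. The functions $(\pm h_c)^+$ are monotone in $c$. By sandwiching, the suprema of $|(P_n-P)(\pm h_c)^+|$ may be restricted to the countable set $\mathcal Q$ formed by the positive rationals and the jump points of $c\mapsto\mathbb Eh_c$. For $0<s<1$, put
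$$K_s^\pm=\sup_{c\in\mathcal Q}|(P_n-P)\,\mathbb I(\pm h_c>s)|.$$
For each sign these events are nested, and finitely many nested events are sublevel sets of a single random variable. By a monotone limit, $K_s^\pm$ satisfies Eq.(24).

Since $|h_c|=\int_0^1\{\mathbb I(h_c>s)+\mathbb I(-h_c>s)\}\,ds$, we have
$$\|D_n-D\|_\infty\le\tfrac12\int_0^1(K_s^++K_s^-)\,ds,\qquad\|\widehat D_n-D_n\|_\infty\le\tfrac12(K_1+K_2).$$
Thus $\|D_n-D\|_\infty$ and $\frac12\|\widehat D_n-D\|_\infty$ are each bounded by a weighted average $\bar K$ of variables satisfying Eq.(24). For $y\ge1$, the function $k\mapsto(2nk^2-y+1)^+$ is convex. The inequalities of Markov and Jensen give
$$\mathbb P(2n\bar K^2>y)\le\int_{y-1}^\infty2\exp(-z)\,dz=2\exp(1-y),$$
and this bound is trivial for $y<1$. The two stated inequalities follow. The last claim follows from $|\widehat D_n^*-D^*|\le\|\widehat D_n-D\|_\infty$ and a union bound over the $m(m-1)/2$ pairs, both matrices being symmetric with zero diagonal.

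**Part b).** We follow Politis and Romano (1994). Replacing $\widehat D_n$ by $D$ changes each subsample statistic by at most $(l/n)^{1/2}\|Z_n\|_\infty$, which tends to zero in probability. After this replacement, the empirical cdf at $x$ has mean $\mathbb P(\|Z_l\|_\infty\le x)$ and variance $O\{(l+\sum_k\alpha_k)/n\}$. By Proposition 3.1 b), $J_n(x)\to J(x)$ in probability at continuity points of $J$.

If $J$ is continuous, then for small $\varepsilon>0$ the quantile $J_n^{\leftarrow}(1-\beta)$ lies between $J^{\leftarrow}(1-\beta-\varepsilon)$ and $J^{\leftarrow}(1-\beta+\varepsilon)$ with probability tending to one. Letting $\varepsilon\to0$ gives the coverage. $\square$

## Appendix E. Two homogeneous cases

Observations are independent throughout this appendix.

*Independent unit Fréchet variables.* With $r=1/c$, we have $a_c(u)=u^r$ and $b_c(u)=u^{1/r}$. By Eq.(7), $\Lambda(c)$ is centred normal with the variance of $\zeta(\mathbf U)$, where
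$$\zeta(\mathbf u)=\tfrac12|u_1^r-u_2^{1/r}|+\tfrac12\mathbb E\left[\operatorname{sgn}(h_c)\left\{\mathbb I(u_2\le U_1^r)-\mathbb I(u_1\le U_2^{1/r})\right\}\right].$$
Decompose $\zeta$ orthogonally into a constant, two main effects and an interaction. The interaction is
$$-\int_0^1\{\mathbb I(u_1\le x^{1/r})-x^{1/r}\}\{\mathbb I(u_2\le x^r)-x^r\}\,dx.$$
Its variance $v(c)$ is that of the integral in Proposition 3.1 b) of Le Gall et al. (2021). The main effect of $u_1$ has derivative
$$\tfrac12ru_1^{r-1}(2u_1^{r^2}-1)+\tfrac12ru_1^{r-1}(1-2u_1^{1/r})=ru_1^{r-1}(u_1^{r^2}-u_1^{1/r}).$$
At $c=1$ both main effects vanish, so the variance of $\Lambda(1)$ is $v(1)=1/90$. Their formula, with $D(1)=1/6$, gives $(7/6)^4/90$. For $c\ne1$ the first main effect is non-zero, so the variance of $\Lambda(c)$ exceeds $v(c)$. Deleting the factor $\{1+D(c)\}^2$ is therefore not enough.

*The Marshall–Olkin model.* In model (4) with $\xi_1=\xi_2=\xi$, we have
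$$D(c)=\tfrac12-\{1+V(r,1/r)\}^{-1},\qquad r=(c/\lambda)^{-1/\xi}$$
(Le Gall et al., 2021, Appendix D). Under Eq.(5), $V(r,1/r)$ is strictly increasing in $|\log r|$, so $\mathcal M=\{\lambda\}$. At this point,
$$h_\lambda=U_1-U_2,\qquad w_\lambda=-(U_1\log U_1+U_2\log U_2)/\xi,$$
and $\mathbb E\{\operatorname{sgn}(h_\lambda)w_\lambda\}=0$ by exchangeability. The conditional cdf in Appendix A shows that the diagonal carries the mass $\theta u^{1-\theta}du$. Substituting in Eq.(9) and rescaling $s$ gives Eq.(10).

The function $u\mapsto\operatorname{Cov}\{\gamma(u),\gamma(1/2)\}=2\{\min(u,1/2)-C(u,1/2)\}$ is positive on $(0,1)$. It lies in the Cameron–Martin space of $\gamma$, and hence in the support of its law. When $\gamma$ equals this function, the integral in Eq.(10) has a non-zero derivative at $s=0$, so its minimum is strictly below its value there. The strict inequality persists in a uniform neighbourhood. Thus Eq.(10) never exceeds $\Lambda(\lambda)$ and is smaller with positive probability, so the two laws differ.
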